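# How Large Can the Bandwidth Be in Manifold Learning by Kernel Density Estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohammed and Narayanan (2017) estimate a $d$-dimensional manifold $\mathcal M\subset\mathbb R^n$ by the ridge $\mathcal M_{\rm put}$ of the logarithm of a Gaussian kernel density estimator. They prove that this ridge is a manifold once the bandwidth $\sigma$ is small enough. We determine how small is enough, up to absolute constants. For manifolds of reach at least $\tau$ and volume at most $V$, the ridge is guaranteed to be a normal graph over $\mathcal M$ precisely up to
$$\sigma\asymp\tau\min\big\{d^{-7/12},\ \log(V/\tau^d)^{-1/2}\big\}.$$
Below this bandwidth, its distance to $\mathcal M$ is at most $Cd\sigma^2/\tau$ and its reach is at least $\tau(1+Cd^{3/2}\sigma^2/\tau^2)^{-2}$. The order of the reach bound is sharp. In the worst case, the ridge loses the reach of $\mathcal M$ at $\sigma\asymp\tau d^{-3/4}$, its tangent spaces at $\tau d^{-3/5}$, and its homeomorphism type at $\tau d^{-7/12}$. All three failures occur while the Hausdorff distance is still $o(\tau)$.

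## 1 Introduction

Fefferman, Mitter, and Narayanan (2016) showed how to extract a manifold from an approximate squared-distance function (asdf). One keeps the points at which the gradient has no component along the top $n-d$ eigenvectors of the Hessian. Mohammed and Narayanan (2017, Theorem 16) showed that, for noiseless uniform samples, the negative logarithm of a kernel density estimator (KDE) is an asdf. Their output has reach at least $c\sigma$ and lies within $O(\sigma^{5/4})$ of $\mathcal M$. The constants depend on $d$ and $n$, and the bandwidth is halved until it is small enough.

We ask when the halving can stop. This matters because the sample size scales like $V/\sigma^d$, so each unnecessary power of $d$ in the bandwidth costs a factor $d^d$ in samples.

The round sphere suggests an answer. Its ridge is displaced by about $d\sigma^2/(2\tau)$, so one expects the method to work until $\sigma\asymp\tau/\sqrt d$. For manifolds whose volume is comparable to the sphere's, we confirm this for the Hausdorff distance, and also for the topology when the codimension is at most $\sqrt d$. In large codimension, the usual setting of manifold learning, the expectation is wrong. For $\tau^d\le V\le e^d\tau^d$, Theorems 11 and 13 give three distinct thresholds.

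| Feature of $\mathcal M$ inherited by $\mathcal M_{\rm put}$ | Sharp order of the largest $\sigma/\tau$ |
|---|---|
| Reach, up to a constant factor | $d^{-3/4}$ |
| Tangent spaces, up to a small fixed angle | $d^{-3/5}$ |
| Homeomorphism type | $d^{-7/12}$ |

The exponents have a common source. Take $\tau=1$ and $r=\sigma\sqrt d$. The kernel puts its mass on a shell in $\mathcal M$ of radius $r$ and thickness $\sigma$. Bending this shell can give the gradient of the asdf a tangential component of size $r^3$. It can also make the eigenvectors of the Hessian oscillate through an angle $r^3$. The ridge equation multiplies the two effects, producing ripples of height $r^6$ and wavelength $\sigma$. The thresholds are the bandwidths at which these ripples acquire unit curvature, acquire unit slope, and pinch off.

### 1.1 Related work

Ridges of the log-density were proposed for manifold learning by Ozertem and Erdogmus (2011). Genovese et al. (2014) proved that the ridge of a Gaussian-blurred manifold lies within $O(\sigma^2\log(1/\sigma))$ of it. The closest work to ours is by Qiao and Yao (2026). They show that for all sufficiently small bandwidths the ridge is a normal graph, whose leading displacement is $\sigma^2/2$ times the mean curvature vector. They allow noise and nonuniform sampling, and they obtain minimax rates in fixed dimension. They do not track the dimension, and they note that their results give no lower bound on the reach. We use the same reduction of the ridge equation to normal fibers.

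Reach bounds are known for other constructions, such as that of Li and Yao (2026). Fefferman, Ivanov, Lassas, and Narayanan (2019) make the dependence on $d$ explicit. From data with Gaussian noise of level $\sigma$, they build a manifold within $Cd\sigma^2/\tau$ of $\mathcal M$ with reach $c\tau/d^6$. They require in particular that $\sigma\le c\tau d^{-C}$. Our population KDE is proportional to the density of such data under uniform sampling. Its ridge has the same accuracy, and has reach $(1-o(1))\tau$ for $\sigma=o(\tau d^{-3/4})$. Dal Poz Kouřimská, Lieutier, and Wintraecken (2026) construct smoothings of nearly unchanged reach using partitions of unity. We know of no earlier sharp dependence on $d$ for the ridge.

Our estimates use the Bochner method for covariances (Helffer and Sjöstrand, 1994; Kolesnikov and Milman, 2017) in place of Laplace expansions. The treatment of bottlenecks adapts the critical point argument of Chazal, Cohen-Steiner, and Lieutier (2009).

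### 1.2 Outline

Section 2 sets up the model and lists the results we quote. Section 3 bounds the first four derivatives of the asdf and ends with the positive result, Theorem 11. Section 4 constructs the matching examples and identifies the critical bandwidth in Theorem 14. Section 5 describes what remains open.

## 2 Technical background and assumptions

The constants $c,C,c_0,C_1,\dots$ and those implied by $O(\cdot)$ and $\asymp$ are absolute. In particular, they do not depend on $d$ or $n$.

### 2.1 Manifolds

Let $\mathcal G(d,V,\tau)$ be the class of compact boundaryless $d$-dimensional $C^2$ submanifolds, of any $\mathbb R^n$, with volume at most $V$ and reach at least $\tau$. We do not confine them to the unit ball. We write $\mathcal M_s$ for the closed $s$-neighborhood of $\mathcal M$ and $H$ for Hausdorff distance.

Let $P_y$ and $Q_y$ be the orthogonal projections onto $T_y\mathcal M$ and $T_y^\perp\mathcal M$. Let $\mathrm{II}$ be the second fundamental form, and put $A_v=\langle \mathrm{II}(\cdot,\cdot),v\rangle$ for $v\in\mathbb R^n$. The covariant derivative of the vector field $y\mapsto P_yv$ is $A_v$.

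**Theorem 1.** *Let $\mathcal M$ have reach at least $1$, and let $y,z\in\mathcal M$.*

*(a) $|Q_z(y-z)|\le|y-z|^2/2$. Conversely, this inequality for all $y,z$ implies reach at least $1$.*

*(b) $|\mathrm{II}(u,u')|\le|u||u'|$ and $\|P_y-P_z\|\le|y-z|$.*

*(c) The set $\{P_z(y-z):y\in\mathcal M,\ |y-z|\le1/10\}$ contains the ball of radius $1/20$ in $T_z\mathcal M$.*

See Federer (1959, Theorem 4.18), Niyogi, Smale, and Weinberger (2008, Proposition 6.1 and the proof of Lemma 5.3), and Boissonnat, Lieutier, and Wintraecken (2019). By (b) and the Gauss equation, $\|A_v\|\le|Q_yv|$ and $\|\mathrm{Ric}\|\le2d$.

If $z$ is a nearest point of $\mathcal M$ to $x$ and $\delta=|x-z|$, then (a) gives
$$(1-\delta)|y-z|^2\le|y-x|^2-\delta^2\le(1+\delta)|y-z|^2\qquad(y\in\mathcal M).\tag{1}$$

**Theorem 2** (Aamari et al., 2019, Theorem 3.4). *A compact smooth submanifold of reach $s$ has a unit-speed geodesic with $|\gamma''(0)|=1/s$, or it has a bottleneck. A bottleneck is a pair of its points at distance $2s$ that are both nearest to their midpoint.*

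**Theorem 3** (Smith; see Bredon, 1972, Section III.7). *A nonempty fixed set of a continuous involution of $S^d$ has the mod $2$ Čech cohomology of a sphere. In particular, it cannot be partitioned into three nonempty relatively open sets.*

### 2.2 Model

Let $y_1,\dots,y_N$ be independent and uniform on $\mathcal M\in\mathcal G(d,V,\tau)$, and let
$$p_N(x)=\frac1N\sum_{i=1}^N e^{-|x-y_i|^2/2\sigma^2},\qquad F=-\sigma^2\log p_N.$$
Up to scaling and an additive constant, $F$ is the asdf of Mohammed and Narayanan. We allow $N=\infty$, which means that $p_N$ is replaced by its expectation. Section 3 assumes
$$\sigma^2\big(d+\log^+(V/\sigma^d)\big)\le c_0\tau^2,\tag{A}$$
$$N\ge C_0\,(V/\sigma^d)(\tau/\sigma)^{14}\big(n+\log(1/\alpha)\big).\tag{B}$$
Here $c_0$ is small, $C_0$ is large, and $\alpha\in(0,1)$ is the failure probability.

### 2.3 Ridges and cumulants

Wherever the top $n-d$ eigenvalues of $\partial^2F(x)$ are strictly larger than the others, let $\Pi(x)$ be the projection onto the span of their eigenvectors. Define
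$$\mathcal M_{\rm put}=\{x\in\mathcal M_{\tau/4}:\ \Pi(x)\text{ is defined and }\Pi(x)\partial F(x)=0\}.$$
Mohammed and Narayanan use a tube of width proportional to $\sigma$. We need a wider one because even the ridge of a sphere leaves that tube when $\sigma\gg\tau/d$.

Let $\nu_x$ be the probability measure obtained by weighting the empirical measure by $e^{-|x-y|^2/2\sigma^2}$. When $N=\infty$, we weight the volume measure instead. Let $m$ be the mean of $\nu_x$, let $\sigma^2S$ be its covariance, and let $\kappa_3,\kappa_4$ be its cumulant tensors. Differentiation gives
$$g:=\partial F=x-m,\qquad \partial^2F=I-S,\qquad\partial S=\kappa_3/\sigma^4,\qquad\partial^2S=\kappa_4/\sigma^6.\tag{2}$$

### 2.4 Weighted Laplacians

Let $\Omega$ be a compact connected smooth Riemannian manifold with convex boundary. Give it a probability measure proportional to $e^{-U}d\mathrm{vol}$, and let $L=\Delta-\langle\nabla U,\nabla\rangle$. For smooth $\varphi$, the Neumann problem $-Lf=\varphi-\mathbb E\varphi$ has a smooth solution, and $\mathrm{Cov}(\varphi,\psi)=\mathbb E\langle\nabla f,\nabla\psi\rangle$ for all smooth $\psi$.

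The weighted Reilly formula (Kolesnikov and Milman, 2017, Theorem 1.1) gives
$$\mathrm{Var}\,\varphi\ge\mathbb E\|\nabla^2f\|_{HS}^2+\mathbb E(\mathrm{Ric}+\nabla^2U)(\nabla f,\nabla f).\tag{3}$$
Bochner's identity states that $\nabla Lf=L\nabla f-(\mathrm{Ric}+\nabla^2U)\nabla f$. Integrating it against a vector field $X$ that vanishes on $\partial\Omega$ gives
$$\mathbb E\langle\nabla\varphi,X\rangle=\mathbb E\langle\nabla^2f,\nabla X\rangle_{HS}+\mathbb E(\mathrm{Ric}+\nabla^2U)(\nabla f,X).\tag{4}$$

## 3 The ridge below the critical bandwidth

In the lemmas and proofs of this section we rescale so that $\tau=1$, and we set
$$r=\sigma\sqrt d,\qquad\Lambda=r^3/\sigma=d^{3/2}\sigma^2,\qquad k=\min\{d,n-d\},\qquad\widehat V=V/\sigma^d.$$
Condition (A) makes $r$ small, but $\Lambda$ may be large. We often use $\sigma\le r$ and $k\sigma^2\le r^2\le\Lambda$.

### 3.1 Localizing the kernel

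Fix $x\in\mathcal M_{1/4}$ with nearest point $z$. Put $\delta=|x-z|$, $\rho(y)=|y-z|$, and $\Omega=\{y\in\mathcal M:\rho\le1/10\}$. The first lemma lets us discard the rest of the manifold.

**Lemma 4.** *Let $w_x(y)=e^{(\delta^2-|y-x|^2)/2\sigma^2}$. Then*
$$\int_\Omega w_x\ge\sigma^d,\qquad\frac{\int_{\rho\ge1/20}(1+\rho)^4w_x}{\int_\Omega w_x}\le e^{-c/\sigma^2}\le\sigma^6.$$

*Proof.* By (1), $e^{-5\rho^2/8\sigma^2}\le w_x\le e^{-3\rho^2/8\sigma^2}$. On $\Omega$, Theorem 1(a) gives $5\rho^2/8\le|P_z(y-z)|^2$. Projection does not increase volume, so Theorem 1(c) and Markov's inequality give
$$\int_\Omega w_x\ge\int_{|t|\le1/20}e^{-|t|^2/\sigma^2}dt\ge(\pi\sigma^2)^{d/2}(1-200r^2)\ge\sigma^d.$$
The ratio is therefore at most $2\widehat Ve^{-3/(3200\sigma^2)}$, and (A) finishes the proof. ∎

Until Section 3.3 we assume that $\mathcal M$ is $C^\infty$. All expectations, and the quantities $m,g,S,\kappa_j$, refer to the probability measure $\nu\propto w_x\,d\mathrm{vol}$ on $\Omega$.

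By Theorem 1(a), $z$ is the only critical point of $\rho^2$ in $\Omega$, and $\nabla^2(\rho^2/2)=I+A_{y-z}$ is positive there. Hence $\Omega$ is connected and has smooth convex boundary. Section 2.4 applies with $U=|y-x|^2/2\sigma^2$. The tensor $\Gamma=\sigma^2(\mathrm{Ric}+\nabla^2U)=I+A_{y-x}+\sigma^2\mathrm{Ric}$ satisfies
$$\|\Gamma-I\|\le\delta+\rho^2/2+2r^2\le1/2.\tag{5}$$
For $b\in\mathbb R^n$, write $\bar y_b=\langle y-m,b\rangle$.

**Lemma 5.** *For Lipschitz $\varphi$, we have $\mathrm{Var}\,\varphi\le\sigma^2\mathbb E\langle\Gamma^{-1}\nabla\varphi,\nabla\varphi\rangle$. Moreover, $\|\rho\|_8\le Cr$, and $\|\bar y_b\|_8\le C\sigma(|P_zb|+r)$ for unit vectors $b$.*

*Proof.* By approximation we may take $\varphi$ smooth. By (3),
$$\mathrm{Var}\,\varphi=2\mathbb E\langle\nabla f,\nabla\varphi\rangle-\mathrm{Var}\,\varphi\le\mathbb E\big[2\langle\nabla f,\nabla\varphi\rangle-\sigma^{-2}\Gamma(\nabla f,\nabla f)\big].$$
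Maximizing pointwise over $\nabla f$ gives the first claim, which is the Brascamp–Lieb inequality. Applying it successively to $\varphi$, $(\varphi-\mathbb E\varphi)^2$, and $(\varphi-\mathbb E\varphi)^4$, with Hölder's inequality, gives
$$\|\varphi-\mathbb E\varphi\|_8\le C\sigma\|\nabla\varphi\|_8.\tag{6}$$

Since $|P_y(x-z)|\le\delta\rho$, we have $\langle P_y(y-z),y-x\rangle\ge\rho^2(1-\rho^2/4-\delta)\ge\rho^2/2$. Thus $L(\rho^2/2)\le2d-\rho^2/(2\sigma^2)$. The divergence theorem gives $\mathbb EL(\rho^2/2)\ge0$, so $\mathbb E\rho^2\le4r^2$. Now apply (6) to $\rho$ and then to $\bar y_b$, using $|\nabla\bar y_b|=|P_yb|\le|P_zb|+\rho$. ∎

### 3.2 Bounding the cumulants in expectation

Call a unit vector $u$ *almost tangent* if $|Q_zu|=O(r)$, and call a unit vector $a$ *almost normal* if $|P_za|=O(r)$. Any fixed absolute constant may be used here, and the constants in the conclusions depend on it.

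Fix a smooth cutoff $\chi=\chi(\rho)\in[0,1]$ that equals $1$ for $\rho\le1/20$ and vanishes on $\partial\Omega$. It satisfies $1-\chi\le C\rho^2$ and $|\nabla\chi|\le C\rho$. The next lemma is an approximate Gaussian integration by parts. Its main feature is that the relative error near $\mathcal M$ is $r^2$, rather than $r$.

**Lemma 6.** *For smooth $\varphi$ and almost tangent $u$,*
$$\big|\mathbb E[\varphi\bar y_u]-\sigma^2\mathbb E[\chi\langle\nabla\varphi,u\rangle]\big|\le(2\delta+Cr^2)\,\sigma\sqrt{\mathrm{Var}\,\varphi}.$$

*Proof.* We have $\mathbb E[\varphi\bar y_u]=\mathbb E\langle\nabla f,P_yu\rangle$. By (4) with $X=\chi P_yu$, the difference to be bounded equals
$$\mathbb E\langle\nabla f,(I-\chi\Gamma)P_yu\rangle-\sigma^2\mathbb E\langle\nabla^2f,\nabla X\rangle_{HS}.$$
By (3) and (5), $\mathbb E|\nabla f|^2\le2\sigma^2\mathrm{Var}\,\varphi$ and $\mathbb E\|\nabla^2f\|_{HS}^2\le\mathrm{Var}\,\varphi$. Also,
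$$\|I-\chi\Gamma\|\le\delta+C(\rho^2+r^2),\qquad\|\nabla X\|_{HS}\le\sqrt d\,|Q_yu|+|\nabla\chi|\le C\sqrt d\,(r+\rho).$$
The result follows from the Cauchy–Schwarz inequality and Lemma 5. ∎

**Lemma 7.** *Let $a,a'$ be almost normal, let $u,u'$ be almost tangent, and let $b,b'$ be any unit vectors.*

*(a) $|Q_zg-(x-z)|\le Cr^2$ and $|P_zg|\le Ck\sigma^2r+Cr|Q_zg|$.*

*(b) $\|S\|\le C$, $\ S(a,a)\le Cr^2$, $\ S(u,u)\ge0.6$, and $|S(u,u)-1|\le C(\delta+r^2)$.*

*(c) If $\delta=O(r^2)$, then $\|\kappa_3\|\le C\sigma^3$ and*
$$\begin{aligned}
|\kappa_3(a,u',u)|&\le\sigma^4(1+C\Lambda),&|\kappa_3(a,a',u)|&\le C\sigma^4r(1+\Lambda),\\
|\kappa_3(a,b,b')|&\le C\sigma^4(1+\Lambda),&|\kappa_4(a,b,b,u)|&\le C\sigma^5(1+\Lambda).
\end{aligned}$$

*Proof.* (a) The first bound is $|Q_z(m-z)|\le\mathbb E\rho^2/2$. For the second, fix a unit vector $e\in T_z\mathcal M$. Let $X(y)=P_y(P_zP_yP_z)^{-1}e$, where the inverse is taken on $T_z\mathcal M$. This is the vector in $T_y\mathcal M$ with $P_zX=e$.

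The vector $X-e$ lies in $T_z^\perp\mathcal M$ and has length at most $C\rho$. The differential of $X$ maps $T_y\mathcal M$ to $T_z^\perp\mathcal M$, so it has rank at most $k$, and its norm is at most $C$. Since $\|P_yQ_z\|\le\rho$, we get $|\mathrm{div}X|\le Ck\rho$. Integration by parts gives $\mathbb E\langle y-x,\chi X\rangle=\sigma^2\mathbb E\,\mathrm{div}(\chi X)$. Removing $\chi$ with Lemma 4, we obtain
$$|\mathbb E\langle y-x,X\rangle|\le Ck\sigma^2r.$$

Next consider $\mathbb E\langle y-m,X-e\rangle$. In an orthonormal basis of $T_z^\perp\mathcal M$, it is a sum of $n-d$ covariances, each $O(\sigma^2r)$ by Lemma 5. It is also bounded by $\|Q_z(y-z)\|_2\|X-e\|_2\le Cr^3=Cd\sigma^2r$. Hence it is $O(k\sigma^2r)$, and so $|\langle g,\mathbb EX\rangle|\le Ck\sigma^2r$. Since $\mathbb EX-e$ is normal at $z$ and has length $O(r)$, (a) follows.

(b) The first two bounds come from Lemma 5. Lemma 6 with $\varphi=\bar y_u$ gives
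$$|S(u,u)-1|\le2\delta\sqrt{S(u,u)}+Cr^2.$$
This implies the last bound. It also implies the third, because $\delta\le1/4$ and the root of $s=1-\sqrt s/2$ exceeds $0.609$.

(c) Lemma 5 gives $\|\kappa_3\|\le C\sigma^3$. Put $\psi_b=\chi\langle P_yb,u\rangle$. Since $\nabla\langle P_yb,P_yu\rangle=A_bP_yu+A_uP_yb$,
$$|\nabla\psi_b|\le|Q_yb|+C(r+\rho)|P_yb|.$$
Lemma 5 and (5) now give the following bounds on standard deviations.

| $b$ | $\mathrm{sd}(\psi_b)$ | $\mathrm{sd}(\bar y_b)$ |
|---|---|---|
| almost normal | $\sigma(1+Cr^2)$ | $C\sigma r$ |
| almost tangent | $C\sigma r$ | $\sigma(1+Cr^2)$ |
| arbitrary | $C\sigma$ | $C\sigma$ |

Apply Lemma 6 to $\varphi=\bar y_a\bar y_b$. It gives
$$\kappa_3(a,b,u)=\sigma^2\big[\mathrm{Cov}(\psi_a,\bar y_b)+\mathrm{Cov}(\psi_b,\bar y_a)\big]+O\big(\sigma r^2\|\bar y_a\|_4\|\bar y_b\|_4\big).$$
For $b=u'$, this is at most $\sigma^4(1+Cr^2)+C\sigma^3r^3$ in absolute value. For $b=a'$, it is at most $C\sigma^4r+C\sigma^3r^4$. These are the first two displayed bounds. On three normal unit vectors, Lemma 5 gives $|\kappa_3|\le C\sigma^3r^3=C\sigma^4\Lambda$. The third bound follows by splitting $b$ and $b'$ into tangent and normal parts.

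Finally, $\kappa_4(a,b,b,u)=\mathbb E[\varphi\bar y_u]$ for
$$\varphi=\bar y_a\bar y_b^2-\mathbb E[\bar y_b^2]\,\bar y_a-2\mathbb E[\bar y_a\bar y_b]\,\bar y_b.$$
Here $\|\varphi\|_2\le C\sigma^3r$, and
$$\mathbb E[\chi\langle\nabla\varphi,u\rangle]=\mathrm{Cov}(\psi_a,\bar y_b^2)+2\,\mathrm{Cov}(\psi_b,\bar y_a\bar y_b)=O(\sigma^3).$$
Lemma 6 bounds the cumulant by $C\sigma^5+C\sigma^4r^3$. ∎

### 3.3 Finite sample bounds

We now return to $C^2$ manifolds and to the measures $\nu_x$ that define $F$.

**Lemma 8.** *When $N=\infty$, the conclusions of Lemma 7 hold for $\nu_x$ at every $x\in\mathcal M_{1/4}$. For finite $N$ satisfying (B), the same is true with probability at least $1-\alpha$.*

*Proof.* Changing the cumulants of order at most four by $O(\sigma^6)$ affects only the constants $C$ in Lemma 7. By polarization, it therefore suffices to approximate the moments of $\langle y-x,b\rangle$ of order at most four to this accuracy, uniformly over $|b|\le1$.

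For $N=\infty$ and smooth $\mathcal M$, Lemma 4 does this. A $C^2$ manifold is a $C^2$ limit of smooth manifolds of reach at least $1-o(1)$ (Federer, 1959, Theorem 4.19), and the estimates pass to the limit.

For finite $N$, fix $x_0\in\mathcal M_{1/4}$ at distance $\delta_0$ from $\mathcal M$, and fix $0\le j\le4$. For $y$ uniform on $\mathcal M$, consider
$$Y(x,b)=\frac{e^{(\delta_0^2-|y-x|^2)/2\sigma^2}\langle y-x,b\rangle^j}{\mathbb Ew_{x_0}(y)}.$$
By Lemma 4, $|Y(x_0,b)|\le C\widehat V$ and $\mathbb E|Y(x_0,b)|\le C$. By Bernstein's inequality, the sample mean of $Y(x_0,b)$ is within $\sigma^6$ of its expectation, except with probability $2e^{-cN\sigma^{12}/\widehat V}$.

For $|x-x_0|\le\sigma^2$, the function $Y$ is $C\widehat V\sigma^{-2}$-Lipschitz in $(x,b)$. Thus a net of mesh $\sigma^8/\widehat V$ suffices. Every set $\Omega$ has volume at least $\sigma^d$, so a packing argument covers $\mathcal M_{1/4}$ by at most $\widehat V$ unit balls. The net therefore needs at most $\widehat V(C\widehat V/\sigma^8)^{2n}\le e^{Cn/\sigma^2}$ points. Take a union bound using (B), and divide each sample mean by the one with $j=0$. ∎

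### 3.4 $\mathcal M_{\rm put}$ is a manifold of large reach

From now on we work on the event of Lemma 8. For $z\in\mathcal M$, define
$$\Phi_z(x)=Q_z\Pi(x)g(x)\in T_z^\perp\mathcal M.$$

**Lemma 9.** *Let $x\in\mathcal M_{1/4}$ have nearest point $z$.*

*(a) $S$ has $n-d$ eigenvalues at most $Cr^2$ and $d$ eigenvalues at least $0.6$. The projection $\Pi$ is defined and real analytic, and $\|\Pi-Q_z\|\le Cr$.*

*(b) There is $\varepsilon=C_1r^2$ such that $|\Phi_z(z+v)-v|<|v|$ for all $v\in T_z^\perp\mathcal M$ with $\varepsilon\le|v|\le1/4$.*

*(c) If $x\in\mathcal M_{\rm put}$, then $|g(x)|\le Ck\sigma^2r$.*

*Proof.* The eigenvalue bounds follow from Lemma 7(b) and the min–max principle. By (2), $\Pi$ corresponds to the small eigenvalues of $S$, and it is analytic because of the gap. Write $\Pi^\perp=I-\Pi$. For a unit normal vector $a$, we have $0.6|\Pi^\perp a|^2\le S(a,a)\le Cr^2$. Since $\Pi$ and $Q_z$ have equal rank, (a) follows.

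Lemma 7(a) now gives $\Phi_z(z+v)=v+O(r^2+r|v|)$, which proves (b). If $\Pi g=0$, then $|Q_zg|\le Cr|g|$, and Lemma 7(a) gives (c). ∎

Suppose $|x-z|\le41\varepsilon$, where $z\in\mathcal M$ need not be the nearest point. We still have $\|\Pi(x)-Q_z\|\le Cr$, so $Q_z$ is injective on the range of $\Pi(x)$. Hence, within this ball, $\mathcal M_{\rm put}$ is exactly the zero set of $\Phi_z$. The next lemma bounds the derivatives of $\Phi_z$. Put
$$\theta=k\sigma r^5=kd^{5/2}\sigma^6,$$
and note that $\theta\le r^4\Lambda$.

**Lemma 10.** *Let $b\in\mathbb R^n$ and $a\in T_z^\perp\mathcal M$ be unit vectors.*

*(a) At a point of $\mathcal M_{\rm put}$ with nearest point $z$,*
$$|\partial_a\Phi_z-a|\le C(r^2+\theta),\qquad|\partial_b\Phi_z-Q_zb|\le C(r+\theta/r).$$

*(b) If $|x-z|\le41\varepsilon$, then $|\partial_b^2\Phi_z(x)|\le C(1+\Lambda)^2$. If also $\Lambda\le1$ and $b$ is almost tangent, then $|\partial_b^2\Phi_z(x)|\le1+C\Lambda$.*

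*Proof.* By Lemma 9(b), all points in question are within $O(r^2)$ of $\mathcal M$, so Lemma 7(c) applies. Unit vectors in the range of $\Pi$ are almost normal, and those in the range of $\Pi^\perp$ are almost tangent. Let primes denote $\partial_b$, and take blocks with respect to $\Pi$ and $\Pi^\perp$.

Differentiating $\Pi^2=\Pi$ shows that the diagonal blocks of $\Pi'$ vanish and those of $\Pi''$ have norm at most $2\|\Pi'\|^2$. Differentiating $[S,\Pi]=0$ gives
$$[S,\Pi']=-[S',\Pi],\qquad[S,\Pi'']=-[S'',\Pi]-2[S',\Pi'].$$
The off-diagonal blocks are Sylvester equations whose two spectra lie in half-lines at least $1/2$ apart. Their solution operators therefore have norm at most $2$ (Bhatia, 1997, Section VII.2). By (2) and Lemma 7(c),
$$\|\Pi'\|\le2\|\Pi S'\Pi^\perp\|\le C(1+\Lambda),\qquad\|\partial_a\Pi\|\le Cr(1+\Lambda),$$
$$\|\Pi\Pi''\Pi^\perp\|\le2\|\Pi S''\Pi^\perp\|+8\|S'\|\|\Pi'\|\le C(1+\Lambda)/\sigma.$$

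For (a), write
$$\Phi_z'=Q_z\Pi(I-S)b+Q_z\Pi'g.\tag{7}$$
We have $\|\Pi S\|\le Cr^2$ and $\|Q_z\Pi^\perp Q_z\|\le Cr^2$. Thus the first term is $Q_zb+O(r)$ in general, and is $a+O(r^2)$ when $b=a$. By Lemma 9(c), the second term is at most $Ck\sigma^2r(1+\Lambda)$, with an extra factor $r$ when $b=a$. Since $k\sigma^2r^2\Lambda=\theta$, this proves (a).

For (b), write
$$\Phi_z''=Q_z\Pi''g+2Q_z\Pi'(I-S)b-Q_z\Pi S'b.$$
Lemma 7(a) gives $|g|\le Cr^2$ and $|\Pi^\perp g|\le Cr^3$. Therefore
$$|Q_z\Pi''g|\le\frac{C(1+\Lambda)}{\sigma}\big(|\Pi^\perp g|+\|Q_z\Pi^\perp\||g|\big)+C(1+\Lambda)^2|g|\le C\Lambda(1+\Lambda).$$
The other two terms are $O(1+\Lambda)$, which proves the general bound.

Now suppose that $\Lambda\le1$ and $b$ is almost tangent. Lemma 7(b) gives $\|\Pi^\perp(I-S)\|\le Cr^2$. Since $\Pi'$ is off-diagonal,
$$|Q_z\Pi'(I-S)b|\le C\big(\|\Pi^\perp(I-S)\|+\|Q_z\Pi^\perp\||\Pi b|\big)\le Cr^2.$$
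The bound on $\kappa_3(a,u',u)$ gives $|\Pi S'b|\le1+C\Lambda$, which completes the proof. ∎

We can now state the main result of this section in the original units.

**Theorem 11.** *Let $\mathcal M\in\mathcal G(d,V,\tau)$, let $k=\min\{d,n-d\}$, and assume (A) and (B). With probability at least $1-\alpha$, and always when $N=\infty$,*
$$H(\mathcal M,\mathcal M_{\rm put})\le Cd\sigma^2/\tau.$$
*Suppose in addition that*
$$\sigma\le c_1\,\tau\,k^{-1/6}d^{-5/12},\tag{C}$$
*which holds in every codimension if $\sigma\le c_1\tau d^{-7/12}$. Then, on the same event:*

*(a) $\mathcal M_{\rm put}$ is a compact real-analytic manifold isotopic to $\mathcal M$. The nearest-point map is a $C^1$ diffeomorphism from $\mathcal M_{\rm put}$ onto $\mathcal M$.*

*(b) The largest angle between tangent spaces at corresponding points is at most $C(\sqrt d\,\sigma/\tau+kd^2\sigma^5/\tau^5)$.*

*(c) $\mathrm{reach}(\mathcal M_{\rm put})\ge\tau\,(1+Cd^{3/2}\sigma^2/\tau^2)^{-2}$.*

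*Proof.* By Lemma 9(b), the map $v\mapsto\Phi_z(z+v)$ has degree one on the normal ball of radius $\varepsilon$, and it has no zeros with $\varepsilon\le|v|\le1/4$. Hence $H(\mathcal M,\mathcal M_{\rm put})\le\varepsilon$.

Condition (C) makes $\theta$ small. By Lemma 10(a), the derivative along the fiber at each zero is within $1/2$ of the identity. Every zero therefore has index $+1$, and there is exactly one. The implicit function theorem shows that $\mathcal M_{\rm put}$ is an analytic $d$-manifold transverse to the fibers. Sliding along the fibers gives the isotopy. This proves (a).

A unit tangent vector $b$ to $\mathcal M_{\rm put}$ satisfies $\partial_b\Phi_z=0$, so $|Q_zb|\le C(r+\theta/r)$. This proves (b). It also shows that $b$ is almost tangent when $\Lambda\le1$.

For (c), note that a vector $v$ normal to $\mathcal M_{\rm put}$ is the shortest preimage of $\partial_v\Phi_z$ under $\partial\Phi_z$. Comparing it with the preimage in $T_z^\perp\mathcal M$ gives
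$$|\partial_v\Phi_z|\ge\big(1-C(r^2+\theta)\big)|v|\ge|v|/2.\tag{8}$$
Let $s$ be the reach of $\mathcal M_{\rm put}$. We treat the two cases of Theorem 2.

A unit-speed geodesic of $\mathcal M_{\rm put}$ satisfies $\partial_{\gamma''}\Phi_z=-\partial_{\gamma'}^2\Phi_z$. By (8) and Lemma 10(b), $|\gamma''|\le1+C\Lambda$ if $\Lambda\le1$, and $|\gamma''|\le C\Lambda^2$ otherwise. This settles the first case.

In the second case, let $x_1,x_2$ be a bottleneck with midpoint $o$. If $s\ge1-20\varepsilon$, we are done because $r^2\le\Lambda$. Otherwise, let $z_1,z_2,z$ be the nearest points of $\mathcal M$ to $x_1,x_2,o$. Then $|o-z|\in[s-\varepsilon,s+\varepsilon]$ and $|o-z_i|\le s+\varepsilon$. Also $|z_i-z|\ge s-\varepsilon$ for at least one $i$. If $s>20\varepsilon$, then (1) gives
$$(1-s-\varepsilon)(s-\varepsilon)^2\le4s\varepsilon.$$
This implies $s(1-s)\le5\varepsilon$, which is impossible for $20\varepsilon<s<1-20\varepsilon$.

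Thus $s\le20\varepsilon$. The segment $[x_1,x_2]$ lies within $41\varepsilon$ of $z_1$ and is normal to $\mathcal M_{\rm put}$ at $x_1$. Taylor's theorem, (8), and Lemma 10(b) give
$$0=|\Phi_{z_1}(x_2)|\ge s-C(1+\Lambda)^2s^2.$$
Hence $s\ge c(1+\Lambda)^{-2}$. Since $s\le20\varepsilon$ is small, this forces $\Lambda>1$, and (c) follows. ∎

When $n-d\le\sqrt d$, condition (C) follows from (A), after decreasing $c_0$. If also $V$ is comparable to the volume of a $d$-sphere of radius $\tau$, then $V/\sigma^d\le(C\tau/(\sigma\sqrt d))^d$. In that case (A) holds for all $\sigma\le c\tau/\sqrt d$, as claimed in the introduction.

## 4 The thresholds are sharp

In this section $N=\infty$ unless we say otherwise.

### 4.1 Definition of the manifold

Given $d$ and $\sigma$, set
$$R=\sigma\sqrt{d-2},\qquad\lambda=R^3/\sigma,\qquad K=e^{-3/2}R^7/\sigma.$$
We assume that $K\le10$ and that $\lambda$ exceeds a large absolute constant. Since $R^7/\sigma=R^4\lambda=\lambda^3/(d-2)$, it follows that $d$ is large, $R^2\le C\lambda^{-1/2}$, and $d^{-3/4}\le\sigma\le Cd^{-7/12}$.

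The ambient space is $E\oplus\mathbb R^{d-1}\oplus(\mathbb R^{d-1})^{\otimes3}$, where $E$ is a plane with coordinates $(t,h)$. Fix a smooth closed convex curve in $E$ that is symmetric about the $h$-axis and contains $[-1,1]\times\{0,-1\}$. Rotate it about that axis in $E\oplus\mathbb R^{d-1}$. The result is a smoothly embedded $d$-sphere whose reach is at least that of the curve. By convexity, its volume is at most $(C/\sqrt d)^d$.

This sphere contains the flat disc of points $(t,0,\ell\omega,0)$ with $t^2+\ell^2\le1$, $\ell\ge0$, and $\omega\in S^{d-2}$. We define $\mathcal M$ by moving each such point to
$$\big(t,\ h(t,\ell),\ \sqrt{\ell^2-3q^2}\;\omega,\ q\,\omega^{\otimes3}\big).\tag{9}$$
With $T=t/\sigma$ and $Z=(\ell-R)/\sigma$, the functions $h$ and $q$ are
$$h=\zeta R(\ell-R),\qquad q=\zeta R^2\Big(1+\frac tR+\frac{\sigma^2}{R^2}\cos T\sin2Z\Big)^{1/2}.$$
Here $\zeta=\zeta_0(t/R)\,\zeta_0((\ell-R)/R)$, where $\zeta_0$ is a fixed bump function equal to $1$ on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$.

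For $j\le2$, the $j$th derivatives of $h$, $q$, and $\sqrt{\ell^2-3q^2}-\ell$ are $O(R^{2-j})$. On the support of $\zeta$, the $j$th derivatives of $\omega$ and $\omega^{\otimes3}$ with respect to $\ell\omega$ have operator norm $O(R^{-j})$. After multiplying the displacement by a fixed cutoff in the $h$ coordinate, (9) therefore extends to an ambient diffeomorphism $\Psi$ with $\|\partial\Psi-I\|\le CR$ and $\|\partial^2\Psi\|\le C$.

Taylor's theorem and Theorem 1(a) show that $\mathcal M$ has reach at least an absolute constant $\tau_0\in(0,1]$. Its volume is at most $(C/\sqrt d)^d\le\tau_0^d$. In particular, (A) holds with $\tau=\tau_0$.

Let $\iota$ be the linear map that equals $+1$ on $E$ and $-1$ on $E^\perp$. It preserves $\mathcal M$, and hence also $F$ and $\mathcal M_{\rm put}$.

### 4.2 Computing the ridge in the plane $E$

**Lemma 12.** *For $|\xi|,|\eta|\le10$, the point $x=(\sigma\xi-R^3,\ \sigma\eta/R)\in E$ belongs to $\mathcal M_{\rm put}$ if and only if*
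$$\eta=K\big(\sin\xi\cos\eta+\mathcal E(\xi,\eta)\big),\tag{10}$$
*where $\mathcal E$ is a function with $\|\mathcal E\|_{C^2}\le C\lambda^{-1/2}$.*

*Proof.* In (9), derivatives in $\omega$ are orthogonal to derivatives in $(t,\ell)$, and $|d(\omega^{\otimes3})|^2=3|d\omega|^2$. Hence the volume element is
$$J(t,\ell)\,\ell^{d-2}\,dt\,d\ell\,d\omega,$$
where $J$ is the area element of the surface $(t,h,\sqrt{\ell^2-3q^2},q)$. It satisfies $J\asymp1$ and $|\nabla J|\le C$. The component of (9) in $E^\perp$ has squared length $\ell^2-2q^2$.

Up to a constant factor, $\ell^{d-2}e^{-\ell^2/2\sigma^2}=e^{\beta(Z)}$, where
$$\beta(Z)=(d-2)\log\Big(1+\frac Z{\sqrt{d-2}}\Big)-\sqrt{d-2}\,Z-\frac{Z^2}2\le-\frac{Z^2}2.$$
Write $p_\infty(x)=\text{const}\cdot e^{\lambda\xi-\eta^2/2R^2}\,\mathcal I(\xi,\eta)$. On the box $|T|,|Z|\le\sqrt{d-2}/4$ we have $\zeta=1$, so
$$q^2/\sigma^2=R^4/\sigma^2+\lambda T+R^2\cos T\sin2Z.$$
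Expanding the squares in the kernel shows that, for a suitable choice of the constant, the box contributes
$$\iint\exp\Big(-\frac{(T-\xi)^2}2+\eta Z+\beta(Z)+R^2\Big(\cos T\sin2Z-\frac{Z^2}2\Big)\Big)\frac{J}{J(0,R)}\,dT\,dZ\tag{11}$$
to $\mathcal I$.

We next bound the other contributions. On the rest of the disc, $T^2+Z^2\ge(d-2)/16$. The quantities $\lambda^2$, $q^2/\sigma^2$, and $|h\eta|/(R\sigma)$ are all $O(R^2d)$, so the integrand there is at most $C\exp(-(T^2+Z^2)/4+CR^2d)$. Since $R$ is small, its integral is $O(e^{-cd})$. By Lemma 4, the complement of the disc also contributes $O(e^{-cd})$. Taking up to four derivatives in $(\xi,\eta)$ introduces only factors polynomial in $d$. Thus both contributions are $O(e^{-cd})$ in $C^4$.

On the box,
$$|e^{\beta(Z)}-e^{-Z^2}|\le Cd^{-1/2}|Z|^3e^{-Z^2/2},\qquad J/J(0,R)=1+O(\sigma|T|+\sigma|Z|).$$
Expand (11) to first order in $R^2$. Derivatives in $(\xi,\eta)$ only multiply the integrand by polynomials in $T$ and $Z$. The following therefore holds in $C^4$, with $T\sim\mathcal N(\xi,1)$ and $Z\sim\mathcal N(\eta/2,1/2)$ independent:
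$$\mathcal I=\text{const}\cdot e^{\eta^2/4}\Big(1+R^2\,\mathbb E\big[\cos T\sin2Z-Z^2/2\big]+O(R^4+d^{-1/2})\Big).$$
The expectation equals $e^{-3/2}\cos\xi\sin\eta-\eta^2/8-1/4$, and $d^{-1/2}\le R^2/\lambda$. Taking logarithms gives
$$F/\sigma^2=\text{const}-\lambda\xi+\frac{\mu\eta^2}{2R^2}-R^2\Theta,$$
where $\mu=1-R^2/2+R^4/4$ and
$$\|\Theta-e^{-3/2}\cos\xi\sin\eta\|_{C^4}\le C(R^2+1/\lambda)\le C\lambda^{-1/2}.$$

By the symmetry $\iota$, the gradient at $x$ lies in $E$ and the Hessian preserves $E$. In the coordinates $(t,h)$,
$$\partial F=\begin{pmatrix}-R^3(1+R^2\Theta_\xi/\lambda)\\ \mu\sigma\eta/R-R^6\Theta_\eta/\lambda\end{pmatrix},\qquad
\partial^2F|_E=\begin{pmatrix}-R^2\Theta_{\xi\xi}&-R^3\Theta_{\xi\eta}\\-R^3\Theta_{\xi\eta}&\mu-R^4\Theta_{\eta\eta}\end{pmatrix}.$$
The point $x$ is within $10/\sqrt{d-2}\le\tau_0/4$ of $\mathcal M$. By Lemma 9(a), $\Pi$ selects exactly the Hessian eigenvalues above $1/2$. The displayed block has one such eigenvalue. Its eigenvector is $(-R^3(\Theta_{\xi\eta}+O(R^2)),\,1)$, with the error measured in $C^2$.

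The ridge equation says that this vector is orthogonal to $\partial F$. That is,
$$\mu\sigma\eta/R+R^6\big(\Theta_{\xi\eta}+O(\lambda^{-1/2})\big)=0,$$
again with a $C^2$ error. This is (10). ∎

### 4.3 Loss of reach, tangent spaces, and topology

**Theorem 13.** *(a) Suppose $Cd^{-3/4}\le\sigma/\tau\le cd^{-7/12}$. There is a smooth $\mathcal M\in\mathcal G(d,\tau^d,\tau)$, diffeomorphic to $S^d$, for which*
$$\mathrm{reach}(\mathcal M_{\rm put})\le C\tau\,(d^{3/2}\sigma^2/\tau^2)^{-2}.$$
*Moreover, the tangent spaces at some pair of corresponding points make an angle of at least $c\min\{1,d^3\sigma^5/\tau^5\}$.*

*(b) For every sufficiently large $d$, there are $\sigma\le C\tau d^{-7/12}$ and a smooth $\mathcal M\in\mathcal G(d,\tau^d,\tau)$, diffeomorphic to $S^d$, for which $\mathcal M_{\rm put}$ is not homeomorphic to $\mathcal M$. In this example $H(\mathcal M,\mathcal M_{\rm put})\le C\tau d^{-1/6}$.*

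*Proof.* Rescale so that $\tau=\tau_0$, and use the manifold of Section 4.1.

(a) The hypotheses make $\lambda$ large and $K$ small, and they ensure that (C) holds. By the implicit function theorem, (10) defines a curve $\eta=Ks(\xi)$ with
$$\|s-\sin\|_{C^2}\le C(K+\lambda^{-1/2})\le1/10.$$
In the coordinates $(t,h)$, its slope is $Ks'/R$ and its second derivative is $Ks''/(R\sigma)$.

The maximum of $s$ on $[0,\pi]$ is interior. There $s'=0$ and $\sin\xi\ge0.8$, so $s''\le-0.7$. The curvature at that point is therefore at least $0.7K/(R\sigma)\ge c\lambda^2$. Locally the curve is the fixed set of the isometry $\iota$ of $\mathcal M_{\rm put}$, so it is a geodesic. Theorem 1(b), rescaled, gives $\mathrm{reach}(\mathcal M_{\rm put})\le C\lambda^{-2}$.

At $\xi=0$ the slope is at least $0.9K/R\ge cd^3\sigma^5$. The nearest point of $\mathcal M$ lies on the $t$-axis, where the disc is undeformed and the $h$-direction is normal. This proves the angle bound.

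(b) Choose $\sigma$ so that $K=10$. Then $\sigma\asymp d^{-7/12}$ and $\lambda\asymp d^{1/3}$, so $10|\mathcal E|\le1$ for large $d$. Put
$$G=10(\sin\xi\cos\eta+\mathcal E)-\eta,$$
and consider the rectangles
$$[-\pi,0]\times[\pi/2,3\pi/2],\qquad[0,\pi]\times[3\pi/2,5\pi/2].$$
On their boundaries $G\le1-\pi/2<0$. At their centers $G\ge9-2\pi>0$. Hence each rectangle contains ridge points in its interior and none on its boundary. There is also a ridge point outside both, with $\xi=0$ and $|\eta|\le1$.

Thus $\mathcal M_{\rm put}\cap E$ splits into three nonempty relatively open sets. It is the fixed set of $\iota$ on $\mathcal M_{\rm put}$, so Theorem 3 shows that $\mathcal M_{\rm put}$ is not homeomorphic to $S^d$. The Hausdorff bound follows from the first part of Theorem 11. ∎

These defects also appear in large finite samples. Almost surely, $p_N\to p_\infty$ with all derivatives on compact sets. In (a), the ridge equation is nondegenerate, so the ridges converge in $C^2$ and both conclusions persist.

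In (b), the sample ridge eventually fails to be a normal graph. To see this, note that $G(\pi/2,\cdot)$ has simple zeros in $(0,\pi/2)$ and $(2\pi,5\pi/2)$ for large $d$. They lie on one normal fiber, which is spanned by the $h$-axis and the tensor space. For a unit tensor $a$, the sixth moments of the uniform measure on the sphere give $\mathbb E\langle\omega^{\otimes3},a\rangle^2\le15/(d-1)^2$. Hence $\|\bar y_a\|_2\le CR^2/d\le C\sigma^2$ and $\|\kappa_3(a,\cdot,\cdot)\|\le C\sigma^4$. It follows that $\|\partial_a\Pi\|\le C$, and (7) gives $\partial_a\Phi_z=a+O(R^2)$. The derivative along the fiber commutes with $\iota$, so it is invertible at both zeros, and both survive perturbation.

### 4.4 The critical bandwidth

Let $\sigma_*(d,V,\tau)$ be the supremum of all $s\le\tau$ with the following property: for every $\sigma\le s$ and every $\mathcal M\in\mathcal G(d,V,\tau)$, the nearest-point map is a homeomorphism from $\mathcal M_{\rm put}$ onto $\mathcal M$.

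**Theorem 14.** *For all $d\ge1$ and $V\ge100\tau^d$,*
$$\sigma_*(d,V,\tau)\asymp\tau\min\big\{d^{-7/12},\ \log(V/\tau^d)^{-1/2}\big\}.$$

*Proof.* Take $\tau=1$. If $\sigma$ is at most a small multiple of the right side, then (C) holds and $d\sigma^2\le\sigma^{2/7}$. The left side of (A) is then at most $\sigma^2\log V+\sigma^{2/7}\log(e/\sigma)$, which is small. Theorem 11 gives the lower bound.

Theorem 13(b) gives $\sigma_*\le Cd^{-7/12}$ for large $d$, and the bound $\sigma_*\le1$ covers the remaining dimensions. It remains to prove $\sigma_*\le C(\log V)^{-1/2}$ for large $V$.

Let $n_0=\lfloor V/34\rfloor-1$ and $\sigma^2=10/\log n_0$. We may assume $\sigma\le cd^{-7/12}$, since otherwise the previous bound suffices. Using an orthonormal basis $e_0,\dots,e_{n_0}$ of $\mathbb R^{n_0+1}$, define
$$\mathcal M=S^d\times\big(\{0\}\cup\{2(e_0+e_j):1\le j\le n_0\}\big).$$
Every unit sphere has volume less than $34$, and the components are $2\sqrt2$ apart. Hence $\mathcal M\in\mathcal G(d,V,1)$.

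Let $x$ be within $1/4$ of $S^d\times\{0\}$. The measure $\nu_x$ is a product, and its second factor gives the point $0$ mass at most $n_0^{-1}e^{5/\sigma^2}=n_0^{-1/2}$. Therefore
$$|\langle g,e_0\rangle|\ge1,\qquad|g|\le5,\qquad S(e_0,e_0)\le4n_0^{-1/2}/\sigma^2.$$
Lemma 9(a), applied to the sphere factor, shows that $S$ has at least $d$ eigenvalues of size at least $0.6$. Wherever $\Pi$ is defined, it follows that $|\Pi^\perp e_0|^2\le S(e_0,e_0)/0.6<1/25$ for large $V$.

If $\Pi g=0$, we would have $1\le|\langle g,\Pi^\perp e_0\rangle|<1$. So no ridge point lies over $S^d\times\{0\}$, and $\sigma_*\le\sigma$. ∎

## 5 Discussion

The KDE ridge has much better reach than the original bound $c\sigma$ suggests. It retains almost all the reach of $\mathcal M$, at a bandwidth that depends polynomially on $d$, logarithmically on $V$, and not at all on $n$. At larger bandwidths, however, a small Hausdorff error does not certify its geometry or its topology. In our examples the defects lie over points where $\mathcal M$ is exactly flat, and they are caused by curvature at distance about $\sigma\sqrt d$.

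Several questions remain. The manifolds of Section 4.1 have codimension of order $d^3$, and we do not know whether the factor $k^{-1/6}$ in (C) is sharp in each intermediate codimension. We have not optimized the factor $n(\tau/\sigma)^{14}$ in the sample size. Like Mohammed and Narayanan, we assume uniform sampling and consider only the part of the ridge near $\mathcal M$. Their second asdf, based on local principal components, has a different gradient, and its thresholds may be different as well.

## References

E. Aamari, J. Kim, F. Chazal, B. Michel, A. Rinaldo, and L. Wasserman. Estimating the reach of a manifold. *Electronic Journal of Statistics* 13, 2019.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

J.-D. Boissonnat, A. Lieutier, and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *Journal of Applied and Computational Topology* 3, 2019.

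G. Bredon. *Introduction to Compact Transformation Groups*. Academic Press, 1972.

F. Chazal, D. Cohen-Steiner, and A. Lieutier. A sampling theory for compact sets in Euclidean space. *Discrete & Computational Geometry* 41, 2009.

H. Dal Poz Kouřimská, A. Lieutier, and M. Wintraecken. A free lunch: manifolds of positive reach can be smoothed without decreasing the reach. *Symposium on Computational Geometry*, 2026. arXiv:2412.04899.

H. Federer. Curvature measures. *Transactions of the American Mathematical Society* 93, 1959.

C. Fefferman, S. Ivanov, M. Lassas, and H. Narayanan. Fitting a manifold of large reach to noisy data. arXiv:1910.05084, 2019.

C. Fefferman, S. Mitter, and H. Narayanan. Testing the manifold hypothesis. *Journal of the American Mathematical Society* 29, 2016.

C. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman. Nonparametric ridge estimation. *Annals of Statistics* 42, 2014.

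B. Helffer and J. Sjöstrand. On the correlation for Kac-like models in the convex case. *Journal of Statistical Physics* 74, 1994.

A. Kolesnikov and E. Milman. Brascamp–Lieb-type inequalities on weighted Riemannian manifolds with boundary. *Journal of Geometric Analysis* 27, 2017.

R. Li and Z. Yao. Curvature-driven manifold fitting under unbounded isotropic noise. arXiv:2601.10133, 2026.

K. Mohammed and H. Narayanan. Manifold learning using kernel density estimation and local principal components analysis. arXiv:1709.03615, 2017.

P. Niyogi, S. Smale, and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete & Computational Geometry* 39, 2008.

U. Ozertem and D. Erdogmus. Locally defined principal curves and surfaces. *Journal of Machine Learning Research* 12, 2011.

W. Qiao and Z. Yao. Manifold fitting by log-density ridges under Gaussian noise. arXiv:2612.35270, 2026.
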